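# Pilot runs in multiple importance sampling: how far the factor n can be broken

Claude

*Autonomous unpublished manuscript*

## Abstract

With $n$ techniques, the balance heuristic with equal count of samples can have a second moment $n$ times that of the best allocation. Sbert, Havran and Szirmay-Kalos obtained a provably better allocation from moments measured for each technique in a pilot run. We ask how much of the factor $n$ such pilots can remove in the worst case. Our pilots are idealized: each uses balance heuristic weights and reports the exact distribution of the sample contributions of every technique. An allocation rule has no other access to the integrand or to the densities.

We show that their allocation leaves a factor of order $n^{5/6}$. The best deterministic rule with a fixed number $t$ of pilots leaves a factor of order $n^{\kappa_t}$. The exponents $2/3,\ 8/15,\ 11/25,\dots$ follow an explicit recursion, and $t\kappa_t\to1/(1-\ln2)$. They are attained by a simple update that uses only second moments and is never worse in second moment than equal count. Finally, for any fixed factor $K>1$, the number of pilots that deterministic rules need to guarantee $K$ is of order $\ln n\cdot\ln\ln\ln n/\ln\ln n$.

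**Keywords:** Multiple importance sampling, Balance heuristic, Sample allocation, Adaptive Monte Carlo, Oracle complexity

## 1 Introduction

Multiple importance sampling (MIS) [1, 2] estimates $\mu=\int f(x)\,dx$ by combining samples from $n$ probability density functions (pdfs), most often with the balance heuristic and the same count of samples for each. Sbert, Havran and Szirmay-Kalos [3] showed that the one-sample estimator with equal count satisfies

$$V[\hat{\mathcal F}^1_{\rm eq}]\le nV[\mathcal F^1]+(n-1)\mu^2 \tag{1}$$

for every one-sample MIS estimator $\mathcal F^1$. They argued that this leaves much room for improvement, and proved that the sample fractions $\alpha_i\propto M_{i,\rm eq}$ do at least as well as equal count. Here $M_{i,\rm eq}^2$ is the second moment of technique $i$ in a pilot run with equal count. An earlier rule [4] uses the standard deviations $\sigma_{i,\rm eq}$ instead.

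These guarantees compare a rule with equal count. They do not compare it with the best allocation. We therefore ask: *what replaces $n$ in Eq. 1 after one pilot, or after $t$ pilots, when the pilots are used as well as possible?* We have not found this question in the literature. We determine the exponent of $n$ for every $t$, for deterministic rules that see only the exact distribution of each technique's contributions.

Several methods rely on statistics kept separately for each technique. Douc et al. [5] multiply each fraction by its second moment, a step that never increases the variance. In rendering, MARS [6] iterates a square-root update, keeping costs and two moments per technique and region of the scene. Other methods use more information. He and Owen [7] solve a convex program built from the values of all pdfs at all pilot samples. Our lower bounds do not restrict a method with free access to such a table, although they do bound the number of gradient evaluations needed to minimize the second moment.

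More broadly, these updates are related to the multiplicative algorithms of optimal design [8]. Errors of order $(\ln n)/t$ are known for several logarithmic objectives [9, 10]. An analogue here would give a factor $n^{O(1/t)}$, and a constant factor after $O(\ln n)$ pilots. We obtain the exact exponents and show that fewer than logarithmically many pilots suffice. Trade-offs between rounds and approximation are known for covering problems in distributed [11] and streaming [12] models. Diakonikolas and Kornowski [13] nearly settle the oracle complexity of packing and covering programs as a function of the accuracy. Those results concern other objectives and other oracles.

Section 2 reviews the variance of MIS and defines pilot rules. Section 3 analyzes the allocation of [3]. Section 4 gives a better rule, and Section 5 shows that its exponents are optimal. Section 6 counts the pilots needed for a constant factor. Sections 7 and 8 contain the summary and conclusions, and three proofs are deferred to the appendices.

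## 2 MIS variance and pilot runs

Inequalities between vectors are componentwise. We write $\mathbf 1_T$ for the indicator vector of $T\subseteq[n]=\{1,\dots,n\}$, and put $\mathbf 1=\mathbf 1_{[n]}$, $|a|=\sum_i a_i$ and $z_+=\max(z,0)$.

### 2.1 Second moment and loss

A *problem* consists of pdfs $p_1,\dots,p_n$ and an integrable function $f$ that is not almost everywhere zero. An *allocation* is a probability vector $\alpha$ of sample fractions. Equal count is $\alpha_{\rm eq}=\mathbf 1/n$, and we ignore the rounding of counts. For a vector $a\ge0$ let $p_a=\sum_i a_ip_i$ and

$$S(a)=\int\frac{f^2}{p_a},\qquad g_i(a)=\int\frac{f^2p_i}{p_a^2}, \tag{2}$$

with integrals taken over $\{f\ne0\}$. We assume $S(\alpha_{\rm eq})<\infty$. On $a>0$, the functions $S$ and $g_i$ are then finite, convex and non-increasing in each coordinate. They are homogeneous of degrees $-1$ and $-2$, and $\sum_i a_ig_i(a)=S(a)$.

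The one-sample balance heuristic has variance $S(\alpha)-\mu^2$. No other one-sample weights do better with the same $\alpha$ [2, Theorem 9.4], and the multi-sample balance heuristic has at most this variance per sample [4].

Let $S^*>0$ be the infimum of $S$ over allocations. The *loss* of $\alpha$ is $S(\alpha)/S^*$. Thus the loss is at most $K$ exactly when the balance heuristic with allocation $\alpha$ satisfies Eq. 1 with $K$ in place of $n$. Equal count has loss at most $n$.

**Lemma 1** *For $a,b>0$, $d\ge0$ and any measurable set $B$,*

$$S(a)-S(a+d)\ge\sum_i d_ig_i(a+d), \tag{3}$$

$$S(b)\le\sum_i\frac{a_i^2g_i(a)}{b_i}, \tag{4}$$

$$\Big(\int_B\frac{f^2}{p_a}\Big)^2\le S^*\max_i\int_B\frac{f^2p_i}{p_a^2}. \tag{5}$$

*Proof* Equation 3 follows from $1/p_a-1/p_{a+d}\ge p_d/p_{a+d}^2$. Equation 4 follows from the Cauchy–Schwarz inequality $p_a^2\le p_b\sum_i a_i^2p_i/b_i$. By the same inequality, the left side of Eq. 5 is at most $S(\beta)\int_Bf^2p_\beta/p_a^2$ for every allocation $\beta$ with $S(\beta)<\infty$. □

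### 2.2 Pilot rules

In a pilot with allocation $\alpha$, a sample $X$ has the *contribution* $Y=f(X)/p_\alpha(X)$. We set $Y=0$ where $f=0$ and allow infinite values. The pilot reports the exact distribution of $Y$ under each $p_i$. In particular it reports the second moments $g_i(\alpha)$. The quantities used in [3, 4] come from the pilot $\alpha_{\rm eq}$: we have $M_{i,\rm eq}^2=g_i(\alpha_{\rm eq})/n^2$, and $\sigma_{i,\rm eq}^2$ is the variance of $Y/n$ under $p_i$.

A *$t$-pilot rule* runs pilots $\alpha^0,\dots,\alpha^{t-1}$ in turn and outputs $\alpha^t$. Each choice depends only on $n$ and the earlier reports. We write $K_t(n)$ for the infimum, over deterministic $t$-pilot rules, of the worst loss over all problems with $n$ techniques.

### 2.3 Cell problems

All our lower bounds use non-negative step functions in one dimension. Take nonzero vectors $u_0,\dots,u_t\ge0$, numbers $\phi_0,\dots,\phi_t>0$ and a small $\tau>0$. On the *cell* $[k,k+1)$ set $p_i=\tau u_k(i)$ and $f=\tau\phi_k$. The remaining mass of each pdf lies on one more interval, where $f=0$. The contribution on cell $k$ is $\phi_k/\langle\alpha,u_k\rangle$, and

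$$S(\alpha)=\tau\sum_k\frac{\phi_k^2}{\langle\alpha,u_k\rangle}. \tag{6}$$

On these problems the loss also bounds a ratio of variances. Let $\omega=\tau\max_i\sum_ku_k(i)$. For arbitrary MIS weights $w_i$, put $M_i^2=\int w_i^2f^2/p_i$ and $\mu_i=\int w_if$. Cauchy–Schwarz gives $\mu_i^2\le\omega M_i^2$ and $\sum_iM_i^2/\alpha_i\ge S(\alpha)$. So every one-sample or multi-sample estimator with allocation $\alpha$ has variance per sample at least

$$\sum_i\frac{M_i^2-\mu_i^2}{\alpha_i}\ge(1-\omega)S(\alpha). \tag{7}$$

The best allocation has variance per sample at most $S^*$. In all our constructions $\omega$ can be arbitrarily small. Hence the lower bounds also hold for variance ratios, up to the factor $1-\omega$, whatever weights are used in the final run.

## 3 The loss of the provably better allocation

We treat the whole family $\alpha_i\propto M_{i,\rm eq}^{2\gamma}$. The allocation of [3] is $\gamma=1/2$, and one step of the update of [5] is $\gamma=1$. Put

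$$\psi(\gamma)=\frac{1+\gamma^2}{1+\gamma}.$$

**Theorem 1** *Let $\alpha_i\propto M_{i,\rm eq}^{2\gamma}$.*

*(a) If $0<\gamma<1$, the loss is at most $\big(\frac1{2\gamma}+\frac1{1-\gamma}\big)n^{\psi(\gamma)}$ on every problem.*

*(b) If $\gamma>0$, $n\ge4$ and $m=\lfloor n/2\rfloor-1$, the loss is at least $4^{-\gamma}m^{\psi(\gamma)}/8$ on some cell problem.*

*In particular, the worst loss of $\alpha_i\propto M_{i,\rm eq}$ lies between $m^{5/6}/16$ and $3n^{5/6}$.*

*Proof* (a) Scale $f$ so that $S^*=1$, and write $q=p_{\alpha_{\rm eq}}$ and $g_i=g_i(\alpha_{\rm eq})$. The mean of the $g_i$ is $S(\alpha_{\rm eq})\le n$. By concavity, $Z=\sum_ig_i^\gamma\le n^{1+\gamma}$. For $z>0$ define

$$B=\{q>zp_\alpha\},\qquad L(z)=\int_B\frac{f^2}q,\qquad h_i=\int_B\frac{f^2p_i}{q^2}\le g_i.$$

Since $\alpha_i=g_i^\gamma/Z$,

$$\sum_ih_i^{1+\gamma}\le Z\sum_i\alpha_ih_i=Z\int_B\frac{f^2p_\alpha}{q^2}\le\frac{n^{1+\gamma}L(z)}z.$$

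The $h_i$ have mean $L(z)$, so the left side is at least $nL(z)^{1+\gamma}$. By Eq. 5 it is also at least $L(z)^{2+2\gamma}$. Therefore

$$L(z)\le\min\Big\{nz^{-1/\gamma},\ \big(n^{1+\gamma}/z\big)^{1/(1+2\gamma)}\Big\}.$$

Both bounds equal $n^{1/(1+\gamma)}$ at $z_0=n^{\gamma^2/(1+\gamma)}$. We use the second below $z_0$ and the first above it:

$$S(\alpha)=\int_0^\infty L(z)\,dz\le\Big(\frac{1+2\gamma}{2\gamma}+\frac\gamma{1-\gamma}\Big)z_0\,n^{1/(1+\gamma)}.$$

This is the stated bound.

(b) Take disjoint sets $G,G'\subseteq\{3,\dots,n\}$ of size $m$, and let $\rho=m^{1/(1+\gamma)}$. Use two cells with $\phi_0=\phi_1=1$ and

$$u_0=\mathbf 1_{\{1\}}+\mathbf 1_G/m,\qquad u_1=\mathbf 1_{\{2\}}+\mathbf 1_{G'}/\rho.$$

Sharing the samples equally between techniques 1 and 2 gives $S^*\le4\tau$. The number $M_{i,\rm eq}^2/\tau=\sum_ku_k(i)/|u_k|^2$ equals $1/(4m)$ on $G$. It is at most $\rho^2/m^2$ for $i=2$, and at most $\rho/m^2$ on $G'$. Hence

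$$\langle\alpha,u_1\rangle\le\frac{m^{-2\gamma}(\rho^{2\gamma}+m\rho^{\gamma-1})}{m(4m)^{-\gamma}}=2\cdot4^\gamma m^{-\psi(\gamma)},$$

and Eq. 6 completes the proof. □

### 3.1 Discussion

The allocation of [3] thus improves the order of Eq. 1. Tuning the power gains little more, since the minimum of $\psi$ is $2\sqrt2-2\approx0.828$, at $\gamma=\sqrt2-1$. On cell problems $(1-\omega)M_{i,\rm eq}^2\le\sigma_{i,\rm eq}^2\le M_{i,\rm eq}^2$, so the rule $\alpha_i\propto\sigma_{i,\rm eq}$ also has worst loss at least of order $n^{5/6}$.

## 4 An allocation with a provably better exponent

Define $\kappa_0=1$ and, for $t\ge1$, let $\kappa_t$ solve

$$\kappa_t+\sum_{s<t}(2\kappa_t-\kappa_s)_+=1. \tag{8}$$

The first values are $\kappa_1=2/3$, $\kappa_2=8/15$, $\kappa_3=11/25$ and $\kappa_4=66/175$.

**Lemma 2** *The $\kappa_t$ are well defined, positive and decreasing. With $c=1/(1-\ln2)\approx3.26$, we have $\kappa_t\le c/(t+1)$ and $t\kappa_t\to c$.*

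The proof is in Appendix A. For a budget of $t\ge1$ pilots, start from $\alpha^0=\alpha_{\rm eq}$ and set

$$\alpha_i^{s+1}=\frac{\alpha_i^s}{t+1}\Big(t+\frac{g_i(\alpha^s)}{S(\alpha^s)}\Big),\qquad s=0,\dots,t-1. \tag{9}$$

This is the update of Douc et al. [5] mixed with the current allocation, in the spirit of defensive sampling [14].

**Theorem 2** *On every problem, the rule in Eq. 9 satisfies $S(\alpha^t)\le S(\alpha_{\rm eq})$ and has loss at most $11\,t\,n^{\kappa_t}$.*

*Proof* Let $y_i=g_i(\alpha^s)/S(\alpha^s)$, so that $\sum_i\alpha_i^sy_i=1$. Equation 4 and Jensen's inequality give

$$S(\alpha^{s+1})\le S(\alpha^s)\sum_i\alpha_i^s\frac{(t+1)y_i}{t+y_i}\le S(\alpha^s),$$

which proves the first claim.

For the second, put $a^s=(1+1/t)^s\alpha^s$. Then $a_i^{s+1}=a_i^s(1+y_i/t)$, and by homogeneity $y_i=|a^s|\,g_i(a^s)/S(a^s)$. Consequently

$$a_i^{s+1}\ge a_i^s\max\Big\{1,\frac{g_i(a^s)}{tS(a^s)}\Big\}. \tag{10}$$

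Fix an allocation $\beta$ with $S(\beta)<\infty$, and scale $f$ so that $S(\beta)=1$. Write $R_l=n^{\kappa_l}$. We prove by induction that $S(a^l)\le4tR_l$ for $l\le t$. The case $l=0$ holds because $S(a^0)\le n$.

Let $l\ge1$. For $\rho>0$ define

$$B=\{p_\beta>\rho\,p_{a^l}\},\qquad\delta(\rho)=\int_B\frac{f^2}{p_\beta}\le1,\qquad\nu_i=\int_B\frac{f^2p_i}{p_\beta^2}.$$

Suppose $\delta=\delta(\rho)>0$. Since $\sum_i\beta_i\nu_i=\delta$, some technique $j$ has $\nu_j\ge\delta$. Its weight is at most $1/\rho$, because

$$a_j^l\,\delta\le\sum_ia_i^l\nu_i=\int_B\frac{f^2p_{a^l}}{p_\beta^2}\le\frac\delta\rho.$$

On the other hand, $p_{a^s}\le p_{a^l}<p_\beta/\rho$ on $B$ for all $s<l$. So $g_j(a^s)\ge\rho^2\delta$ in every earlier pilot. Equation 10 now yields

$$\frac1n\prod_{s<l}\max\Big\{1,\frac{\rho^2\delta}{tS(a^s)}\Big\}\le a_j^l\le\frac1\rho. \tag{11}$$

For $\rho>R_l$, the induction hypothesis and Eq. 8 give

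$$\prod_{s<l}\max\Big\{1,\frac{\rho^2\delta}{4t^2R_s}\Big\}<\frac n{R_l}=\prod_{s<l}\max\Big\{1,\frac{R_l^2}{R_s}\Big\}.$$

This forces $\rho^2\delta<4t^2R_l^2$. Therefore

$$S(a^l)=\int_0^\infty\delta(\rho)\,d\rho\le2tR_l+\int_{2tR_l}^\infty\frac{4t^2R_l^2}{\rho^2}\,d\rho=4tR_l,$$

which closes the induction. Finally, $S(\alpha^t)=|a^t|S(a^t)\le4e\,tR_t$, with $4e<11$, and $\beta$ was arbitrary. □

### 4.1 Discussion

For one pilot, Eq. 9 uses the same data as [3] and reads

$$\alpha_i=\frac1{2n}+\frac{M_{i,\rm eq}^2}{2\sum_kM_{k,\rm eq}^2}. \tag{12}$$

Here Eq. 11 gives $\delta(\rho)\le\min\{1,n^2/\rho^3\}$, so the loss is at most $3n^{2/3}$. Each of the two allocations averaged in Eq. 12 can lose a factor of order $n$ when used alone.

The loss bound tolerates inaccurate moments. Suppose each $g_i$ is reported with relative error at most $\varepsilon<1$, and $S$ is computed as $\sum_i\alpha_ig_i$ from the reports. Then Eq. 10 holds with $t\Lambda$ in place of $t$, where $\Lambda=(1+\varepsilon)/(1-\varepsilon)$. The same induction gives loss at most $11\Lambda t\,n^{\kappa_t}$.

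## 5 A bound that cannot be broken

We now show that the exponents $\kappa_t$ are optimal, even for rules that use the whole reported distributions.

**Theorem 3** *For all $n\ge2$ and $t\ge1$,*

$$\frac{n^{\kappa_t}}{3(t+2)^7}\le K_t(n)\le11\,t\,n^{\kappa_t}.$$

We build the problem while the rule runs, following the resisting oracle method [15]. Perturbations orthogonal to past queries and chosen from a polytope are also used in [13]. Here they make all undiscovered cells have the same contribution, so that a pilot sees only their union.

**Lemma 3** *Let $H_0>\dots>H_t>H_{t+1}=0$. Suppose that, for every sequence of allocations $\alpha^0,\dots,\alpha^t$, we can construct vectors $U_0>\dots>U_t>U_{t+1}=0$ such that $U_s$ depends only on $\alpha^0,\dots,\alpha^s$ and*

$$\langle\alpha^r,U_s\rangle=H_s\qquad(r\le s\le t).$$

*Then every deterministic $t$-pilot rule has a sequence of allocations that it follows on the associated cell problem $u_k=U_k-U_{k+1}$, $\phi_k=H_k-H_{k+1}$. Its output satisfies $S(\alpha^t)\ge\tau H_t$.*

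*Proof* Fix $\tau$ as soon as $U_0=\sum_ku_k$ is known. For $k\ge s$ we have $\langle\alpha^s,u_k\rangle=\phi_k$. In pilot $s$, all cells $k\ge s$ therefore have contribution 1, and technique $i$ reaches their union with probability $\tau U_s(i)$. The other cells are determined by $U_0,\dots,U_s$.

So the report of pilot $s$ can be given before $\alpha^{s+1}$ is chosen, and it remains correct however the construction continues. Feeding these reports to the rule defines the sequence. The last cell alone adds $\tau H_t$ to Eq. 6. □

The next lemma uses the vertex argument familiar from discrepancy theory [16].

**Lemma 4** *Given $T\subseteq[n]$, $\theta\in[0,1]$ and allocations $\alpha^0,\dots,\alpha^s$, there are a set $T'\subseteq T$ and a vector $d$ orthogonal to these allocations such that*

$$\mathbf 1_{T'}-\theta\mathbf 1\le d\le\mathbf 1_T,\qquad|T'|\ge\theta|T|-(s+2).$$

*Proof* Consider the vectors $0\le\xi\le\mathbf 1_T$ for which $\xi-\theta\mathbf 1_T$ is orthogonal to $\mathbf 1,\alpha^0,\dots,\alpha^s$. They form a nonempty polytope. A vertex $\xi$ has at most $s+2$ coordinates strictly between 0 and 1, and its coordinates sum to $\theta|T|$. Take $T'=\{i:\xi_i=1\}$ and $d=\xi-\theta\mathbf 1_T$. □

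*Proof of Theorem 3* The upper bound is Theorem 2. For the lower bound we may assume $m=n/(t+2)^2\ge1$, since every loss is at least 1. Put

$$\eta=\frac1{t+1},\qquad R_s=(1-\eta)^sm^{\kappa_s},\qquad\theta_{l,s}=\min\{1,R_s/R_l^2\}\quad(0\le s\le l\le t).$$

Then $R_{s+1}\le(1-\eta)R_s$ and $\theta_{l,s}\ge m^{-(2\kappa_l-\kappa_s)_+}$. By Eq. 8,

$$\prod_{s=0}^l\theta_{l,s}\ge\frac1m. \tag{13}$$

Start with $T_{l,-1}=[n]$ for all $l$. When $\alpha^s$ is announced, apply Lemma 4 to $T_{l,s-1}$ and $\theta_{l,s}$ for each $l\ge s$, obtaining $T_{l,s}$ and $d_{l,s}$. Define

$$z_{l,s}=R_s\mathbf 1+\eta R_l^2d_{l,s}.$$

We have $\langle\alpha^r,z_{l,s}\rangle=R_s$ for $r\le s$. Since $R_l^2\theta_{l,s}\le R_s$,

$$(1-\eta)R_s\mathbf 1+\eta R_l^2\mathbf 1_{T_{l,s}}\le z_{l,s}\le R_s\mathbf 1+\eta R_l^2\mathbf 1_{T_{l,s-1}}. \tag{14}$$

In particular $z_{l,s+1}\le z_{l,s}$ for $s<l$. Set

$$U_s=\sum_{l=s}^tz_{l,s},\qquad H_s=(t+1-s)R_s.$$

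Then $U_k-U_{k+1}\ge z_{k,k}>0$, so Lemma 3 applies. As $(1-\eta)^t\ge1/e$ and $\kappa_t\le1$, the output satisfies

$$S(\alpha^t)\ge\tau R_t\ge\frac{\tau\,n^{\kappa_t}}{3(t+2)^2}.$$

It remains to find a good allocation. By Lemma 4 and Eq. 13,

$$|T_{k,k}|\ge\frac nm-\sum_{s=0}^t(s+2)>0.$$

Choose $j_k\in T_{k,k}$. Equation 14 gives $u_k(j_k)\ge\eta R_k^2$, while $\phi_k\le(t+1)R_k$. Under the allocation $\beta=\eta\sum_k\mathbf 1_{\{j_k\}}$, each term of the sum in Eq. 6 is at most $(t+1)^4$. Hence $S^*\le\tau(t+1)^5$, and the bound follows. □

### 5.1 Discussion

Since $g=-\nabla S$, Theorem 3 also bounds what a deterministic method can achieve with $t$ evaluations of $S$ and its gradient on the simplex.

The proof needs the rule to be deterministic. Randomization does not improve the exponent either, if only approximate moments are reported.

**Theorem 4** *Fix $t\ge1$ and $0<\varepsilon<1$. Suppose pilots report only the first two moments of $Y$ under each $p_i$, with adversarial relative errors at most $\varepsilon$. For every randomized $t$-pilot rule, there are a cell problem and a choice of errors for which the loss is at least $c_{t,\varepsilon}n^{\kappa_t}$ with probability at least $1/2$. The constant $c_{t,\varepsilon}>0$ depends only on $t$ and $\varepsilon$.*

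The proof is in Appendix B. Section 4.1 gives the matching upper bound.

## 6 Reaching a constant loss

When $t$ grows with $n$, the polynomial factors in Theorem 3 matter, and a constant loss needs a separate argument.

**Theorem 5** *Fix $K>1$. As $n\to\infty$, the least number of pilots with which a deterministic rule guarantees loss at most $K$ on every problem is*

$$\Theta\Big(\frac{\ln n\cdot\ln\ln\ln n}{\ln\ln n}\Big).$$

*The rule attaining this order uses only the exact second moments.*

The lower bound is proved in Appendix C. For the upper bound we combine multiplicative weights [17] with an averaging of queries, as in [9]. Each step makes one of two kinds of progress, a device used for distributed vertex cover in [18].

**Lemma 5** *Let $0<\varepsilon\le1/2$ and $\varepsilon\ln\ln n\ge4\ln2$. From a positive allocation $\alpha$ of loss $R$, which need not be known, $O(\ln n/(\varepsilon\ln\ln n))$ pilots produce a positive allocation of loss at most*

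$$\Gamma(R)=(2+6\varepsilon)\sqrt R-1.$$

*Proof* Let $b=\sqrt{\ln n}$ and $k=\lceil4\ln n/(\varepsilon\ln\ln n)\rceil$. Measure $S_0=S(\alpha)$ with one pilot, and initialize $a=\alpha$ and $W=\mathbf 1$.

In each step, put $h=W/|W|$ and obtain $g(a+\varepsilon h)$ from one pilot by homogeneity. Let $T=\{i:g_i(a+\varepsilon h)>S_0\}$.

- If $\sum_{i\in T}h_i\ge1/b$, add $\varepsilon h_i$ to $a_i$ for each $i\in T$. This is a *commit step*.
- Otherwise, multiply $W_i$ by $b$ for each $i\in T$. This is a *search step*.

Stop after $k$ search steps. Let $\bar h$ be the mean of the vectors $h$ used in those steps, and output the normalization of $a'=a+\varepsilon\bar h$.

By Eq. 3 and the monotonicity of $g$, a commit step that adds $d$ lowers $S(a)$ by at least $|d|S_0$. So at all times

$$|a|\le2-S(a)/S_0. \tag{15}$$

As $|d|\ge\varepsilon/b$, there are at most $b/\varepsilon$ commit steps. This proves the bound on the number of pilots.

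A search step at most doubles $|W|$. A given technique $i$ therefore belongs to $T$ in at most $(\ln n+k\ln2)/\ln b\le\varepsilon k$ search steps. In the other search steps, the queried vector $a+\varepsilon h$ has $g_i\le S_0$. The final $a'$ dominates $1-\varepsilon$ times the mean of those vectors. Convexity, monotonicity and homogeneity give $g_i(a')\le S_0/(1-\varepsilon)^2$ for every $i$.

By Eq. 5, $S(a')=v\sqrt{S_0S^*}$ with $v\le1/(1-\varepsilon)\le1+2\varepsilon$. Equation 15 and $S(a')\le S(a)$ give $|a'|\le2+\varepsilon-v/\sqrt R$. Using $v^2\ge2v-1$ and $R\ge1$, the loss of the output is

$$|a'|\,v\sqrt R\le(2+\varepsilon)v\sqrt R-v^2\le v\big((2+\varepsilon)\sqrt R-2\big)+1\le\Gamma(R).\qquad\square$$

*Proof of the upper bound in Theorem 5* The increasing map $\Gamma$ has a single fixed point in $[1,\infty)$, namely

$$R_\varepsilon=\big(1+3\varepsilon+\sqrt{6\varepsilon+9\varepsilon^2}\big)^2<50.$$

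Choose $\varepsilon$ so that $R_\varepsilon<K$.

First run Eq. 9 with $t=\lceil\ln n/\ln\ln n\rceil$. By Theorem 2 and Lemma 2, the loss is at most $(\ln n)^5$ for large $n$. Since $\Gamma(R)/25\le\sqrt{R/25}$, applying Lemma 5 $O(\ln\ln\ln n)$ times brings the loss to at most 50. The iterates of $\Gamma$ from 50 decrease to $R_\varepsilon$, so a number of further applications depending only on $K$ suffices. □

## 7 Results

Table 1 collects the worst-case losses.

**Table 1** Worst-case loss with $n$ techniques and exact pilots

| Allocation | Pilots | Loss |
|---|---|---|
| Equal count | 0 | at most $n$ |
| $\alpha_i\propto M_{i,\rm eq}^2$ [5] | 1 | $\Omega(n)$ |
| $\alpha_i\propto\sigma_{i,\rm eq}$ [3, 4] | 1 | $\Omega(n^{5/6})$ |
| $\alpha_i\propto M_{i,\rm eq}$ [3] | 1 | $\Theta(n^{5/6})$ |
| Best fixed positive power of $M_{i,\rm eq}$ | 1 | $\Theta(n^{2\sqrt2-2})$ |
| Eq. 12 | 1 | $\Theta(n^{2/3})$ |
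| Eq. 9 | 2 | $\Theta(n^{8/15})$ |
| Eq. 9 | fixed $t$ | $\Theta(n^{\kappa_t})$ |

The last three rows have the optimal order among deterministic rules with that many pilots. The comparisons concern the worst case with many techniques. For example, $3n^{2/3}$ is below $n$ only for $n>27$, and the table does not rank the rules on a particular integrand.

## 8 Conclusions

One exact pilot reduces the factor $n$ of equal count to order $n^{5/6}$ with the allocation of Sbert, Havran and Szirmay-Kalos, and to order $n^{2/3}$ when the same moments are used optimally. For every fixed number of pilots, a damped second-moment update has the best exponent available to deterministic rules. Knowing the full distribution of each technique's contributions does not improve that exponent. A constant loss takes slightly fewer than logarithmically many pilots.

We have counted pilots, and have not bounded the number of samples each one needs. We also leave open whether randomized rules can do better when the reports are exact.

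## Appendix A: Proof of Lemma 2

Given positive $\kappa_0,\dots,\kappa_{t-1}$, the function $\Phi_t(z)=z+\sum_{s<t}(2z-\kappa_s)_+$ is continuous and strictly increasing, with $\Phi_t(0)=0$ and $\Phi_t(1)\ge1$. So $\kappa_t$ exists, is unique and is positive. Since $\Phi_{t+1}(\kappa_t)=1+\kappa_t$, we have $\kappa_{t+1}<\kappa_t$.

Suppose a positive sequence satisfies $\sum_{s\le t}(2y_t-y_s)_+\ge1$ for all $t$. Then $y_t\ge\kappa_t$ by induction, because $y_s\ge\kappa_s$ for $s<t$ implies $\Phi_t(y_t)\ge1$. The same holds with the inequalities reversed.

For an integer $m\ge1$, the function $(2/m-1/z)_+$ is non-decreasing on $(0,m]$, with maximum $1/m$ and integral $1-\ln2$. Hence

$$1-\ln2\le\sum_{j=1}^m\Big(\frac2m-\frac1j\Big)_+\le1-\ln2+\frac1m.$$

Taking $y_s=c/(s+1)$ gives $\kappa_t\le c/(t+1)$. For an integer $q\ge1$, let $c_q=1/(1-\ln2+1/q)$. Taking $y_s=c_q/(s+q)$ gives $\kappa_t\ge c_q/(t+q)$. Since $c_q\to c$, we obtain $t\kappa_t\to c$. □

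## Appendix B: Proof of Theorem 4

Put $R_s=n^{\kappa_s}$ and $\theta_{l,s}=\min\{1,R_s/R_l^2\}$, so that $\prod_{s\le l}\theta_{l,s}=1/n$. Start from $T_{l,-1}=[n]$. Independently for each $l\le t$, and successively for $s\le l$, let $T_{l,s}$ be a uniformly random subset of $T_{l,s-1}$ of size $\lceil\theta_{l,s}|T_{l,s-1}|\rceil$. The number being rounded is at least 1, so each element is retained with probability at most $2\theta_{l,s}$.

Let $D=2(t+1)(2t+3)$ and $\lambda=\varepsilon/(2D^2)$. With a small non-random $\tau$, define the cells

$$u_k=\lambda^k\Big(R_k\mathbf 1+\sum_{l=k}^tR_l^2\mathbf 1_{T_{l,k}}\Big),\qquad\phi_k=\lambda^kR_k.$$

Then $u_{k+1}\le\lambda u_k$, and every contribution $y_k(\alpha)=\phi_k/\langle\alpha,u_k\rangle$ is at most 1. The $q$-th moment under technique $i$ is $\tau\sum_ku_k(i)y_k(\alpha)^q$.

Consider the run in which pilot $s$ reports these sums truncated to $k\le s$. In this run, $\alpha^s$ depends only on the random seed of the rule and on the sets $T_{l,r}$ with $r<s$. Conditioning on them,

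$$E\langle\alpha^s,u_s\rangle\le\lambda^s\Big(R_s+2\sum_{l=s}^tR_l^2\theta_{l,s}\Big)\le(2t+3)\phi_s.$$

By Markov's inequality and a union bound, with probability at least $1/2$ we have $y_s(\alpha^s)\ge1/D$ for all $s\le t$. On this event the omitted terms satisfy, for $q=1,2$,

$$\sum_{k>s}u_k(i)y_k(\alpha^s)^q\le2\lambda u_s(i)\le\varepsilon\,u_s(i)y_s(\alpha^s)^q.$$

So the truncated reports have admissible errors.

Let the pilots give the truncated report whenever it is admissible, and the exact report otherwise. On the event above, the actual run coincides with the truncated run, and $S(\alpha^t)\ge\tau\lambda^tR_t/D$. Giving the fraction $1/(t+1)$ to one technique from each $T_{k,k}$ shows that

$$S^*\le\tau(t+1)\sum_k\lambda^k\le2\tau(t+1).$$

The loss is thus at least $\lambda^tn^{\kappa_t}/(2D(t+1))$ with probability at least $1/2$. By averaging, the same holds for some fixed choice of the sets. □

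## Appendix C: The lower bound in Theorem 5

Let $\rho_1=5\sqrt K$ and $\rho_{j+1}=\rho_j^4$. For large $n$, let $P$ be the largest index with $\rho_P\le\ln n$, and put

$$L=\Big\lfloor\frac{\ln n}{6\ln\ln n}\Big\rfloor,\qquad t=PL-1.$$

Then $P=\Theta(\ln\ln\ln n)$. We show that $t$ pilots do not suffice.

Divide the times $0,\dots,t$ into $P$ consecutive blocks of length $L$, labeled $j=P,P-1,\dots,1$ in this order. Block $j$ starts with $T_{j,-1}=[n]$ and uses $\theta_j=1/(4L\rho_j^2)$. At its step $r=0,\dots,L-1$, apply Lemma 4 to $T_{j,r-1}$, $\theta_j$ and all allocations announced so far. This gives $T_{j,r}$ and $d_{j,r}$. With $c_r=2-r/L$, define

$$U_{j,r}=c_r\big(\rho_j\mathbf 1+\rho_j^3d_{j,r}\big),\qquad H_{j,r}=c_r\rho_j.$$

The inner products required by Lemma 3 hold, and

$$\Big(c_r-\frac1{2L}\Big)\rho_j\mathbf 1+c_r\rho_j^3\mathbf 1_{T_{j,r}}\le U_{j,r}\le c_r\rho_j\mathbf 1+c_r\rho_j^3\mathbf 1_{T_{j,r-1}}.$$

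For $r<L-1$, subtracting the next vector gives a cell with

$$u>\frac{\rho_j^3}L\mathbf 1_{T_{j,r}},\qquad\phi=\frac{\rho_j}L.$$

For $r=L-1$, the next vector is zero if $j=1$. Otherwise it is at most $4\rho_{j-1}^3\mathbf 1\le\rho_j\mathbf 1$. In both cases the cell has

$$u>\rho_j^3\mathbf 1_{T_{j,L-1}},\qquad0<\phi\le2\rho_j.$$

So Lemma 3 applies, and the output satisfies $S(\alpha^t)\ge\tau\rho_1$.

For large $n$ we have $\theta_j\ge(\ln n)^{-3}$, and therefore

$$|T_{j,L-1}|\ge n\theta_j^L-L(t+2)\ge\sqrt n-L(t+2)>0.$$

For each $j$, give the fraction $2^{-j}$ to one technique in $T_{j,L-1}$, and distribute the remainder arbitrarily. That technique lies in every $T_{j,r}$, so the cells of block $j$ add at most $\tau2^j(1/\rho_j+4/\rho_j)$ to Eq. 6. Since $\rho_j\ge4^{j-1}\rho_1$, we obtain $S^*\le20\tau/\rho_1$. The loss is at least $\rho_1^2/20>K$. □
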